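\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\begin{center}
{\Large\bf On the most efficient mechanical system:\\ a short proof by convexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wolansky proved that a mobilized system of finitely many masses on a line, with Lagrangian $|s|^\sigma$, $\sigma>1$, has a most efficient periodic orbit, and that its efficiency is less than one. A short, finite dimensional proof is given. It reads both the optimal efficiency and a piecewise linear optimal orbit off a single convex hull.
\end{abstract}

\section{Introduction}

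\subsection{Motivation}

A few crates lie in a row on an oily floor, joined by pistons. What is the cheapest way for them to travel? The best they could hope for is to slide together at one constant velocity. But nobody pushes them from outside, so, if inertia is neglected, the drag forces on them must cancel. Whenever one crate advances, another has to retreat.

Still, after a full cycle of the pistons all crates have been displaced by the same amount. The rigid translation is thus forbidden at every instant, and compulsory on average. This suggests a question in plain geometry: what is the fastest rigid translation which is an average of permitted velocities, each of cost at most one? We shall see that, for a power law, this is the whole optimization problem.

\subsection{Objectives and outline of the proof}

We work with the model of Wolansky [W1], recalled in section~\ref{model}. His main result, Theorem~2 of [W1], states that the efficiency of a mobilized homogeneous system attains its supremum, and that this supremum is below $1$. The proof there replaces orbits by probability measures on the velocity space. It normalizes a maximizing sequence by an auxiliary moment, passes to a weak limit by tightness and semicontinuity, shows that the limit is not trivial, and recovers an orbit from a theorem on optimal transport.

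In section~\ref{homo} we prove the same theorem, for all $\sigma>1$ and all positive masses, without a maximizing sequence or a weak limit. The only maximum taken is the endpoint of a segment in $\R^N$. The argument also yields a formula for the optimal efficiency and an optimal orbit with finitely many velocities.

The ingredients are classical. Convexifying a set of velocities, and realizing a convex combination by switching in time, is a basic device of optimal control, see [Y]. The comparison of the energy of a stroke with its length underlies the constant power principle for optimal swimmers, see [BKS]. The common mean velocity of the parts, together with strict convexity, is used in Lemma~2.1 of [W1] to bound the efficiency of a single orbit; see [A] for a related bound for sliding bodies. The point of this note is that these devices settle the problem at once when they are applied to the velocities {\it relative to the road}.

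The abstract of the journal version [W2] announces, for bodies in Euclidean space, the existence of an optimum, and also the mobility of non-quadratic systems of at least three particles. We include short arguments for both in the homogeneous case (the last remark and Lemma~\ref{mob}), and claim no priority for these statements. Of [W2] we have seen only the abstract, so the comparison of proofs above refers to [W1].

\section{The model}\label{model}

Fix $\sigma>1$ and masses $m_1,\ldots,m_N>0$ with $\sum m_i=1$. For $\vec w\in\R^N$ put
\[
\|\vec w\|:=\Big(\sum_{i=1}^N m_i|w_i|^\sigma\Big)^{1/\sigma},\qquad
F(\vec w):=\sum_{i=1}^N m_i|w_i|^{\sigma-1}\operatorname{sgn}w_i ,
\]
and let $\one:=(1,\ldots,1)$. The function $\|\cdot\|^\sigma$ is strictly convex, and $\|\one\|=1$.

The $i$-th mass is located at $x(t)+y_i(t)$, where $x$ is the position of the body on the road and $y_i$ is a prescribed internal motion of period $1$. The admissible orbits form the set
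\[
\Lambda_\sigma:=\left\{\vec y:[0,1]\to\R^N \text{ absolutely continuous}\ ;\ \dot{\vec y}\in L^\sigma,\ \vec y(0)=\vec y(1)\right\}.
\]
The Lagrangian is ${\cal L}(\dot x,\dot{\vec y})=\|\dot{\vec y}+\dot x\one\|^\sigma$, and the body follows the global minimizer of the action. That is, $\dot x=u(\dot{\vec y})$, where $u(\vec v)$ is the unique minimizer of $\xi\mapsto\|\vec v+\xi\one\|^\sigma$ on $\R$. The derivative of this function is $\sigma F(\vec v+\xi\one)$, which is strictly increasing in $\xi$, so
\begin{equation}\label{u}
u(\vec v)=\xi\quad\Longleftrightarrow\quad F(\vec v+\xi\one)=0 .
\end{equation}
In particular $|u(\vec v)|\le\max_i|v_i|$ and the graph of $u$ is closed, so $u$ is continuous. Hence the mean velocity and the dissipated energy,
\[
\overline v(\vec y):=\int_0^1u(\dot{\vec y})\,dt,\qquad
\overline D(\vec y):=\int_0^1\|\dot{\vec y}+u(\dot{\vec y})\one\|^\sigma dt,
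\]
are well defined and finite on $\Lambda_\sigma$.

\begin{definition}
The efficiency of $\vec y\in\Lambda_\sigma$ and the optimal efficiency are
\[
e_\sigma(\vec y):=\frac{|\overline v(\vec y)|^\sigma}{\overline D(\vec y)},\qquad
\overline e_\sigma:=\sup_{\vec y\in\Lambda_\sigma}e_\sigma(\vec y),
\]
where $e_\sigma(\vec y):=0$ if $\overline D(\vec y)=0$, that is, if all masses are at rest. The system is mobilized if $\overline e_\sigma>0$.
\end{definition}

These are the quantities of [W1], see (3.8) and (3.15) there. They are written in [W1] by means of the Legendre transform ${\cal H}(p,\vec v)$ of ${\cal L}(\cdot,\vec v)$, for which ${\cal H}_p(0,\vec v)=u(\vec v)$ and $-{\cal H}(0,\vec v)=\|\vec v+u(\vec v)\one\|^\sigma$.

\section{Homogeneous systems seen from the road}\label{homo}

Call $\vec w\in\R^N$ {\it balanced} if $F(\vec w)=0$. Any real multiple of a balanced vector is balanced, while $s\one$ is balanced only for $s=0$.

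Given $\vec y\in\Lambda_\sigma$, the velocities of the masses relative to the road are $\vec w:=\dot{\vec y}+u(\dot{\vec y})\one$. By (\ref{u}) and $\int_0^1\dot{\vec y}\,dt=0$,
\begin{equation}\label{road}
\vec w(t)\text{ is balanced a.e.},\qquad
\int_0^1\vec w\,dt=\overline v(\vec y)\,\one,\qquad
\int_0^1\|\vec w\|^\sigma dt=\overline D(\vec y).
\end{equation}

We first identify the mobilized systems. This lemma is not used in the proof of the theorem. Its ``only if'' part is in [W1], where the ``if'' part is conjectured.

\begin{lemma}\label{mob}
The system is mobilized if and only if $N\ge3$ and $\sigma\ne2$.
\end{lemma}

\begin{proof}
Let $a_i:=m_i^{-1/(\sigma-1)}$. If $\sigma=2$ or $N\le2$, every balanced vector satisfies $\sum w_i/a_i=0$. Integration in time gives $\overline v(\vec y)=0$ for all $\vec y$, by (\ref{road}).

Otherwise, $\vec b:=(a_1,-a_2,0,\ldots,0)$ and $\vec c:=(a_1,0,-a_3,0,\ldots,0)$ are balanced, while $F(-\vec b-\vec c)=2-2^{\sigma-1}\ne0$. Let $\dot{\vec y}$ take each of the values $\vec b$, $\vec c$, $-\vec b-\vec c$ for a third of the period. Then $\vec y\in\Lambda_\sigma$ and $\overline v(\vec y)=u(-\vec b-\vec c)/3\ne0$, so $e_\sigma(\vec y)>0$.
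\end{proof}

\subsection{Main result}

Define
\[
B:=\{\vec w\in\R^N\ ;\ F(\vec w)=0,\ \|\vec w\|\le1\},\qquad
K:=\operatorname{conv}B,\qquad
r:=\sup\{s\in\R\ ;\ s\one\in K\}.
\]

\begin{theorem}\label{main}
Let $\sigma>1$, $m_i>0$ and $\sum m_i=1$, and assume that the system is mobilized. Then $e_\sigma$ attains its supremum on $\Lambda_\sigma$, and
\[
\overline e_\sigma=r^\sigma<1 .
\]
The maximizer can be taken piecewise linear, with at most $N+1$ pieces.
\end{theorem}

\subsection{Convexification}

We use two textbook facts about convex sets in $\R^N$.
\begin{description}
\item{a)} (Carath\'eodory) The convex hull of a compact set is compact, and each of its points is a convex combination of at most $N+1$ points of the set [R, Theorems 17.1, 17.2].
\item{b)} If a measurable function takes its values in a compact convex set, then its average with respect to a probability density lies in this set. Indeed, the set is an intersection of closed half-spaces [R, Theorem 11.5], and averaging preserves linear inequalities.
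\end{description}
The set $B$ is compact, $B=-B$ and $0\in B$. By a), the same holds for $K$. Hence $0\le r<\infty$, and $s\one\in K$ exactly when $|s|\le r$.

\begin{lemma}\label{upper}
$e_\sigma(\vec y)\le r^\sigma$ for every $\vec y\in\Lambda_\sigma$.
\end{lemma}

\begin{proof}
We may assume $\overline D(\vec y)>0$. Let $\vec w$ be as in (\ref{road}), so that $\ell:=\int_0^1\|\vec w\|\,dt>0$. Then $\|\vec w\|/\ell$ is a probability density, and $\vec w/\|\vec w\|\in B$ a.e.\ on $\{\vec w\neq0\}$. By (\ref{road}) and b),
\[
\frac{\overline v(\vec y)}{\ell}\,\one
=\int_{\{\vec w\ne0\}}\frac{\vec w}{\|\vec w\|}\,\frac{\|\vec w\|}{\ell}\,dt\ \in K .
\]
Thus $|\overline v(\vec y)|\le r\ell$. Finally, $\ell^\sigma\le\overline D(\vec y)$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Since the system is mobilized, Lemma~\ref{upper} gives $r>0$. By a) we may write
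\begin{equation}\label{comb}
r\one=\sum_{k=1}^n t_k\vec w^k,\qquad \vec w^k\in B,\quad t_k>0,\quad \sum_{k=1}^n t_k=1,\quad n\le N+1 .
\end{equation}
Divide $[0,1]$ into intervals of lengths $t_1,\ldots,t_n$. Let $\vec y_*$ be the continuous, piecewise linear path with $\vec y_*(0)=0$ and
\[
\dot{\vec y}_*=\vec w^k-r\one\quad\text{on the $k$-th interval.}
\]
Then $\vec y_*(1)=0$ by (\ref{comb}), so $\vec y_*\in\Lambda_\sigma$. Each $\vec w^k$ is balanced, so $u(\dot{\vec y}_*)=r$ by (\ref{u}). Therefore
\[
\overline v(\vec y_*)=r,\qquad \overline D(\vec y_*)=\sum_{k=1}^n t_k\|\vec w^k\|^\sigma .
\]
The $\vec w^k$ are not all equal, because their average $r\one$ is not balanced. By strict convexity,
\[
0<r^\sigma=\Big\|\sum_{k=1}^n t_k\vec w^k\Big\|^\sigma<\sum_{k=1}^n t_k\|\vec w^k\|^\sigma=\overline D(\vec y_*)\le1 .
\]
This shows both that $r^\sigma<1$ and that $e_\sigma(\vec y_*)=r^\sigma/\overline D(\vec y_*)\ge r^\sigma$. By Lemma~\ref{upper}, $\vec y_*$ is a maximizer and $\overline e_\sigma=r^\sigma$. \qed

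\bigskip
\noindent{\bf Remark} (equal masses). If all $m_i=1/N$, then
\[
r=\max_{\vec w\in B}\frac1N\sum_{i=1}^N w_i .
\]
Indeed, averaging the coordinates in (\ref{comb}) gives ``$\le$''. Conversely, the $N$ cyclic shifts of a maximizing $\vec w$ belong to $B$, and their average is $(N^{-1}\sum w_i)\one$. For a mobilized system, using these shifts in (\ref{comb}) gives an optimal orbit which is a travelling wave: each mass repeats the velocity of its neighbour with delay $1/N$. For the optimality of such waves in another model of crawling, under small deformations, see [AAD].

\medskip
\noindent{\bf Remark} (masses in $\R^d$). Let $y_i(t)\in\R^d$, and replace $|s|^\sigma$, in both the Lagrangian and the efficiency, by a strictly convex $L:\R^d\to\R$ which is positively homogeneous of degree $\sigma>1$. Such an $L$ is positive off the origin. Put $\|\vec w\|^\sigma:=\sum m_iL(w_i)$ and $s\one:=(s,\ldots,s)$ for $s\in\R^d$. Call $\vec w$ balanced if $\|\vec w\|\le\|\vec w+\xi\one\|$ for all $\xi\in\R^d$. The balanced vectors form a closed cone, and $u(\vec v)=\xi$ exactly when $\vec v+\xi\one$ is balanced. Since $\|\vec v+u(\vec v)\one\|\le\|\vec v\|$, the map $u$ has linear growth, and it is continuous as before.

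Let $s_*$ maximize $L$ on the compact set $\{s\ ;\ s\one\in K\}$. The proof of Lemma~\ref{upper} gives $L(\overline v)=\ell^\sigma L(\overline v/\ell)\le L(s_*)\overline D$. If the system is mobilized then $s_*\ne0$, and the proof of Theorem~\ref{main} applies with $s_*$ in place of $r$ and $L(s_*)$ in place of $r^\sigma$. So the optimal efficiency is $L(s_*)<1$, and it is attained by an orbit with at most $Nd+1$ linear pieces.

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[A]} Alben, S.: {\it Efficient sliding locomotion with isotropic friction}, Phys. Rev. E {\bf 99}, 062402, 2019.
\item{[AAD]} Agostinelli, D.; Alouges, F. and DeSimone, A.: {\it Peristaltic waves as optimal gaits in metameric bio-inspired robots}, Front. Robot. AI {\bf 5}, 99, 2018.
\item{[BKS]} Becker, L.E.; Koehler, S.A. and Stone, H.A.: {\it On self-propulsion of micro-machines at low Reynolds number: Purcell's three-link swimmer}, J. Fluid Mech. {\bf 490}, 15--35, 2003.
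\item{[R]} Rockafellar, R.T.: {\it Convex Analysis}, Princeton University Press, 1970.
\item{[W1]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, arXiv:nlin/0506042, 2005.
\item{[W2]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, ESAIM Control Optim. Calc. Var. {\bf 13}, \#4, 657--668, 2007.
\item{[Y]} Young, L.C.: {\it Lectures on the Calculus of Variations and Optimal Control Theory}, Saunders, 1969.
\end{description}

\end{document}
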